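# Global Minimization of Nonconvex Functions That Admit Conic Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conic model can match the values and gradients of a function at two points only if these data satisfy a discriminant inequality due to Davidon. We show that this inequality, imposed at all pairs of points, permits global minimization at a dimension-free rate. The objective is assumed to be continuous on projective space, and the inequality and twice continuous differentiability are required below its maximum value. It need not be quasiconvex, and it may have saddle points of every index. Given two starting points whose values differ by $D>0$, our trust-region algorithm stops within $\varepsilon$ of the global minimum value after $O(\log(\Gamma/D)+\log(\Gamma/\varepsilon))$ iterations, where $\Gamma\geqslant2\varepsilon$ is the optimality gap of the worse starting point. An iteration uses three gradients and Hessians, three bisection searches and exact eigenvalue computations. The constant in the bound is very large, but it is absolute: no dimension, Lipschitz constant or spectral gap enters. The number of derivative evaluations is of optimal order among deterministic methods that make at most $n-3$ evaluations of any kind in $n$ variables. We also classify the level sets of these functions.

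**Keywords:** conic model, collinear scaling, trust-region method, global optimization, complexity

**AMS subject classification:** 65K05, 90C26, 90C60

## 1. Introduction

Our subject is the computation of a global solution of

$$\min_{x\in\mathbb R^n}F(x),\tag{1.1}$$

where $F$ is not assumed to be convex. Linear equality constraints can be added, since our hypotheses survive restriction to an affine subspace.

Conic methods were introduced by Davidon [3] and developed by Sorensen [13]. They approximate $F(x+s)-F(x)$ by

$$\psi(s)=\frac{\nabla F(x)^{\mathrm T}s}{1-h^{\mathrm T}s}+\frac12\frac{s^{\mathrm T}Bs}{(1-h^{\mathrm T}s)^2},\tag{1.2}$$

which becomes quadratic after a collinear scaling, that is, a projective change of variables. Di and Sun [5] placed this model in a trust region. Sun and Yuan [15] extended the approach to nonlinear equality constraints and proved that a limit point is stationary. This is the same guarantee that quadratic models give [2].

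A principal reason given in [15] for using (1.2) is that it can also interpolate the value and gradient of $F$ at a second point $y=x+s$. This is not always possible. If it is, then, as Davidon observed, $\omega=1-h^{\mathrm T}s$ solves

$$(\nabla F(y)^{\mathrm T}s)\,\omega^2-2\big(F(y)-F(x)\big)\,\omega+\nabla F(x)^{\mathrm T}s=0,$$

and therefore

$$\big(\nabla F(x)^{\mathrm T}s\big)\big(\nabla F(y)^{\mathrm T}s\big)\leqslant\big(F(y)-F(x)\big)^2.\tag{1.3}$$

How hard is (1.1) if conic interpolation never breaks down? We answer this question for functions that are also well behaved at infinity.

Since collinear scalings move the hyperplane at infinity, we work in homogeneous coordinates, with $f(x_0,x)=F(x/x_0)$. From now on points are nonzero vectors of $\mathbb R^{n+1}$, and collinear scalings are invertible linear maps. We write $g=\nabla f$, $H=\nabla^2f$ and $f^*=\min f$.

**Assumption 1.1.** The function $f$ is continuous on $\mathbb R^{n+1}\setminus\{0\}$, and $f(tx)=f(x)$ for all $t\ne0$. It is twice continuously differentiable on $\Omega=\{x\mid f(x)<\max f\}$, and

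$$-\big(g(x)^{\mathrm T}y\big)\big(g(y)^{\mathrm T}x\big)\leqslant\big(f(x)-f(y)\big)^2\quad\text{for all }x,y\in\Omega.\tag{1.4}$$

On the hyperplane $x_0=1$, inequality (1.4) is (1.3). The assumption is invariant under collinear scalings and contains no parameter. As section 4 shows, it covers ratios of quadratic forms with positive definite denominator, Rayleigh functionals of a class of rational eigenvalue problems, and truncated exponentials of self-concordant functions with compact sublevel sets.

Our main result is theorem 3.7. Let $z$ and $x_1$ be any two points with $D=f(z)-f(x_1)>0$, and let $\Gamma=f(z)-f^*$. Under assumption 1.1, and for $0<\varepsilon\leqslant\Gamma/2$, algorithm 2.1 stops at a point with $f(x)-f^*<\varepsilon$ after at most

$$C\ln\frac{\Gamma^2}{D\varepsilon}\tag{1.5}$$

iterations. Here $C$ is an absolute constant. The algorithm sees $f$ only through evaluations and does not know $f^*$.

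Two existing theories are closest to this result. The first is the theory of self-concordance of Nesterov and Nemirovskii [12], with the recent improvements of Dvurechensky and Nesterov [6] and the projective version of Hildebrand [9]. It gives bounds free of condition numbers, but requires convexity. Its nonconvex extension by Goldfarb et al. [7] concerns stationary points. The second is the theory of strict saddle functions, for example Sun, Qu and Wright [14] and Goyens and Royer [8]. It gives fast convergence to minimizers of nonconvex functions, but its bounds depend polynomially on Lipschitz constants and on the size of the negative curvature at the saddle points. The bound (1.5) allows saddle points and depends on neither quantity.

The method rests on the fact that two Hessians, taken at different heights on one line, reveal a collinear scaling in which both the high and the low points of $f$ fill a ball of fixed radius. In this scaling a gradient step or an eigenvector always makes a fixed amount of progress.

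We write $Q[y]=y^{\mathrm T}Qy$, and $\mathcal B(y,r)$ is a closed ball in the Euclidean norm $\|\cdot\|$. Homogeneity gives

$$g(x)^{\mathrm T}x=0,\qquad H(x)x=-g(x),\qquad H(x)[x+s]=H(x)[s]-2g(x)^{\mathrm T}s.\tag{1.6}$$

Section 2 describes the algorithm and section 3 proves (1.5). Section 4 contains examples, the classification of level sets and a lower bound. Section 5 discusses the limits of the result.

## 2. The algorithm

Under assumption 1.1, the derivatives at one point give information about the whole space. We prove in lemma 3.1 that, for $p\in\Omega$, $r>0$ and every $y\neq0$,

$$H(p)[y]+\frac2r\big(g(p)^{\mathrm T}y\big)^2<0\ \Longrightarrow\ f(y)<f(p)+r,\tag{2.1}$$

$$H(p)[y]-\frac2r\big(g(p)^{\mathrm T}y\big)^2>0\ \Longrightarrow\ f(y)>f(p)-r.\tag{2.2}$$

The algorithm keeps the higher starting point $z$ fixed. Its trust-region parameter $\delta>0$ is measured in function values, and the current point $x$ always satisfies

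$$f(z)\geqslant f(x)+8\delta.\tag{2.3}$$

By bisection on the segment from $x$ to $z$ we find three points, scaled to have the form $p_i=x+t_iz$ with $t_i>0$, such that $a_i=(f(p_i)-f(x))/\delta$ satisfies

$$a_0\in[\eta/4,\eta/2],\qquad a_1\in[1,2],\qquad a_2\in[5,6].\tag{2.4}$$

Here $\eta\in(0,1)$ is a fixed parameter. The searches are finite because $f$ is continuous. Put $g_i=g(p_i)$, $H_i=H(p_i)$ and

$$Q_1=H_1+\frac2\delta g_1g_1^{\mathrm T},\qquad Q_2=H_2-\frac2\delta g_2g_2^{\mathrm T}.\tag{2.5}$$

By (2.1) and (2.2), the cones $\{Q_1[y]<0\}$ and $\{Q_2[y]>0\}$ are disjoint. We shall deduce that $Q_1-\gamma Q_2$ is positive definite for some $\gamma>0$. Such values of $\gamma$ form an interval between two real eigenvalues of the pencil, and any of them may be used. Let

$$W=Q_1-\gamma Q_2+\frac1\delta\big(g_1g_1^{\mathrm T}+g_2g_2^{\mathrm T}\big).\tag{2.6}$$

We diagonalize $H_1$ with respect to $W$ and define the scaling matrix $M$ by

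$$V^{\mathrm T}WV=I,\qquad V^{\mathrm T}H_1V=\operatorname{diag}(h_j),\qquad V^{\mathrm T}MV=\operatorname{diag}(1+|h_j|).\tag{2.7}$$

In place of a trust-region subproblem we use two explicit trial points:

$$y^C=p_0-2\eta\delta\,\frac{M^{-1}g_0}{g_0^{\mathrm T}M^{-1}g_0},\qquad y^E\in\arg\min_{y\ne0}\frac{H_0[y]}{M[y]}.\tag{2.8}$$

These are analogues of the Cauchy point and the eigenpoint of [2], where norms built from absolute values of eigenvalues are also discussed. Note that $y^E$ is itself the new point, not a search direction.

**Algorithm 2.1** (Trust-region algorithm with collinear scaling).

*Step 0.* Given $z$ and $x_1$ with $f(z)>f(x_1)$, $\varepsilon>0$ and $\eta\in(0,1)$, set $\delta_1=(f(z)-f(x_1))/8$ and $k=1$.

*Step 1.* With $x=x_k$ and $\delta=\delta_k$, find $p_0,p_1,p_2$ satisfying (2.4).

*Step 2.* Form $M$ by (2.5)–(2.7). Let $y_k$ be the point in (2.8) with the smaller value of $f$.

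*Step 3.* If $f(y_k)\leqslant f(x_k)-\eta\delta_k/2$, the iteration is *successful*. Set $x_{k+1}=y_k$. If all iterations so far have been successful, set $\delta_{k+1}=(f(z)-f(x_{k+1}))/8$; otherwise set $\delta_{k+1}=\delta_k$. Go to step 5.

*Step 4.* The iteration is *unsuccessful*. If $2\delta_k\leqslant\varepsilon$, return $x_k$ and stop. Otherwise set $x_{k+1}=x_k$ and $\delta_{k+1}=\delta_k/2$.

*Step 5.* Increase $k$ by one and go to step 1.

All the updates preserve (2.3).

## 3. Global convergence

Assumption 1.1 is in force throughout this section. For a level $\mu$ define

$$u_\mu(x)=\frac1{\max\{\mu-f(x),0\}},\qquad v_\mu(x)=\frac1{\max\{f(x)-\mu,0\}},$$

with $1/0=+\infty$. Our first lemma is a form of the Koebe principle for maps with negative Schwarzian derivative [4].

**Lemma 3.1.** If $f(y)\geqslant\mu$, then $u_\mu$ is convex on every line parallel to $y$ that misses the origin. If $f(y)\leqslant\mu$, the same holds for $v_\mu$. Moreover, (2.1) and (2.2) hold.

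*Proof.* Let $\varphi(t)=f(x+ty)$. Then $\varphi(t)\to f(y)$ as $t\to\pm\infty$. By (1.4) and (1.6),

$$\varphi'(s)\varphi'(t)(t-s)^2\leqslant\big(\varphi(t)-\varphi(s)\big)^2\tag{3.1}$$

whenever both points are in $\Omega$. So no value is taken twice with nonzero derivatives of the same sign. Almost every value of a $C^1$ function of one variable is regular. Hence $\varphi$ cannot pass twice in the same direction through the same interval of values. We call this the crossing rule.

Let $w(t)$ denote $u_\mu(x+ty)$ in the first case and $v_\mu(x+ty)$ in the second. By the crossing rule, the set $J$ where $w$ is finite is empty or an open interval, and $w\to\infty$ at both ends of $J$. Inequality (3.1) is unchanged by fractional linear transformations of $\varphi$, so it holds for $w$.

Take $s\in J$ with $x+sy\in\Omega$ and $w'(s)>0$. The crossing rule gives $w(t)>w(s)$ for all $t>s$ in $J$, so the corresponding points lie in $\Omega$. For these $t$, the function

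$$\frac{w'(s)}{w(t)-w(s)}-\frac1{t-s}$$

has a nonnegative derivative by (3.1). It tends to $-w''(s)/(2w'(s))$ as $t\downarrow s$, and to a nonpositive limit at the right end of $J$. Thus $w''(s)\geqslant0$. The case $w'(s)<0$ is symmetric. If $w'(s)=0$, then $w''(s)<0$ would contradict these two cases at nearby points.

This proves convexity unless, in the second case, some points of $J$ correspond to points outside $\Omega$. By the crossing rule they form an interval, and $w$ takes its least value there. A continuous function that is convex on each side of its interval of minimizers is convex.

Finally, if $f(y)\geqslant f(p)+r$, the second derivative of $u_{f(p)+r}$ at $p$ along $y$ is nonnegative. This is the contrapositive of (2.1). In the same way $v_{f(p)-r}$ gives (2.2). □

A line parallel to $y$ misses the origin if it contains a point where $f\ne f(y)$. This will be so whenever we use the lemma.

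Let $0<\theta\leqslant1/2$, and let $S$ be a set invariant under multiplication by nonzero scalars. We call $S$ *$\theta$-thick* if it contains a ball $\mathcal B(e,\theta)$ with $\|e\|=1$. Such a set has the following property.

**(T)** For every vector $a\ne0$, the set $S$ contains a ball of radius $\theta/4$ on which $\|y\|\leqslant2$ and $a^{\mathrm T}y\geqslant\theta\|a\|/2$.

To see this, choose the sign of $e$ so that $a^{\mathrm T}e\geqslant0$, and take the centre $e+\frac34\theta a/\|a\|$.

In each proof below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters named in the statement, and never on $n$ or $f$.

The next lemma says that $f$ has no plateau between two thick sets.

**Lemma 3.2.** Let $\{f\geqslant1\}$ and $\{f\leqslant-1\}$ be $\theta$-thick, and let $0<r\leqslant1/2$. There is $\sigma=\sigma(\theta,r)\in(0,1)$ such that, if $\|y\|=1$ and $f\leqslant\sigma$ on $\mathcal B(y,r)$, then $f(y)\leqslant-\sigma$.

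*Proof.* Let $0<\tau\leqslant1/12$. Suppose that $f(w)\geqslant1$, $f(a+w)\geqslant-\tau$ and $f(a+2w)\leqslant\tau$. Lemma 3.1 gives

$$u_1(a)\geqslant\frac2{1+\tau}-\frac1{1-\tau}\geqslant\frac1{1+4\tau},\qquad\text{so}\qquad f(a)\geqslant-4\tau.\tag{3.2}$$

The same holds with $-f$ in place of $f$.

Assume that $f(y)>-\sigma$. Take $\mathcal B(e,\theta)\subset\{f\geqslant1\}$ with $\|e\|=1$, and apply (3.2) with $w\in\frac r2\mathcal B(e,\theta)$ and $a=y-w$. Since $y\pm w\in\mathcal B(y,r)$, we get $|f|\leqslant4\sigma$ on $\mathcal B(y_0,r\theta/2)$, where $y_0=y-re/2$.

We now enlarge this ball. Suppose that $|f|\leqslant\tau\leqslant1/12$ at the nonzero points of $\mathcal B(y_0,\rho)$. This ball cannot contain the origin, for its points would then represent a dense set of lines through the origin, and $|f|\leqslant\tau$ would hold everywhere. Let $a$ satisfy

$$\rho<R:=\|a-y_0\|\leqslant\rho\,(1-\theta^2/32)^{-1/2}.$$

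By (T) there is a unit vector $d$ with $f(d)\geqslant1$ and $d^{\mathrm T}(y_0-a)\geqslant R\theta/4$. For $t=R\theta/8$ and $t=R\theta/4$,

$$\|a+td-y_0\|^2\leqslant R^2-tR\theta/2+t^2\leqslant R^2(1-\theta^2/32)\leqslant\rho^2.$$

So (3.2), with $w=R\theta d/8$, gives $f(a)\geq-4\tau$. The thickness of $\{f\leqslant-1\}$ gives $f(a)\leqslant4\tau$ in the same way.

Thus the radius can be multiplied by $(1-\theta^2/32)^{-1/2}$ at the cost of multiplying the bound by four. After some number $m=m(\theta,r)$ of such steps the radius exceeds $2\geqslant\|y_0\|$, and the ball contains the origin. This is a contradiction if $\sigma=4^{-m-1}/12$. □

**Lemma 3.3.** Let $\{f\geqslant1\}$ and $\{f\leqslant-1\}$ be $\theta$-thick. Let $f(p)=0$ and $g=g(p)\ne0$, and let $y^E$ be a unit eigenvector for the least eigenvalue of $H=H(p)$. There is $\eta_0=\eta_0(\theta)\in(0,1)$ such that

$$\min\big\{f\big(p-2\eta g/\|g\|^2\big),\ f(y^E)\big\}\leqslant-\eta\qquad\text{for }0<\eta\leqslant\eta_0.$$

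*Proof.* Put $r=\theta^2/12$, take $\sigma=\sigma(\theta,r)$ from lemma 3.2, and put $\kappa=\theta^2\sigma/64$ and $h=\|H\|$. By (1.6), $h>0$.

*Case 1: $\|g\|^2\leqslant\kappa h$.* Take $\mathcal B(e,\theta)\subset\{f\leqslant-1\}$ with $\|e\|=1$. On this ball, (2.2) gives $H[y]\leqslant2(g^{\mathrm T}y)^2\leqslant8\kappa h$. Average this over $y=e\pm\theta d$, where $d$ is a unit eigenvector for $\lambda_{\max}(H)$. We obtain

$$\lambda_{\min}(H)+\theta^2\lambda_{\max}(H)\leqslant8\kappa h.$$

Either $h=\lambda_{\max}(H)$ or $h=-\lambda_{\min}(H)$, and in both cases $\lambda_{\min}(H)\leqslant-\theta^2h/2$. Hence, for $y\in\mathcal B(y^E,r)$,

$$H[y]+\frac2\sigma(g^{\mathrm T}y)^2\leqslant-\frac{\theta^2h}2+3rh+\frac{8\kappa h}\sigma=-\frac{\theta^2h}8<0.$$

By (2.1), $f<\sigma$ on this ball. Lemma 3.2 gives $f(y^E)\leqslant-\sigma$.

*Case 2: $\|g\|^2>\kappa h$.* Replacing $p$ by $\|g\|p$ only rescales the first trial point. So we may assume that $\|g\|=1$ and $h<1/\kappa$.

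Apply (T) to $\{f\leqslant-1\}$ with $a=-g$, and multiply the ball by $4/\theta$. This gives $\mathcal B(e_1,1)\subset\{f\leqslant-1\}$ with $\|e_1\|\leqslant C$ and $b:=-g^{\mathrm T}e_1\geqslant2$. In particular, $e_2=e_1+g$ satisfies $f(e_2)\leqslant-1$. For small $t>0$ consider

$$y_0=p-tg,\qquad y_1=p+te_1,\qquad y_2=p+t(e_1+e_2).$$

These points are equally spaced on a line parallel to $e_2$.

Since $v_{-1}$ is convex along $e_1$, it lies above its tangent at $p$. Thus $v_{-1}(y_1)\geqslant1+bt$. Next, $g^{\mathrm T}y_2=-(2b-1)t$, and (1.6) gives $H[y_2]\geqslant2(2b-1)t-Ct^2$. Therefore (2.2) applies with $r$ replaced by $(2b-1)t+C_1t^2$, for a sufficiently large constant $C_1$ and all $t\leqslant c$. It yields

$$v_{-1}(y_2)\leqslant1+(2b-1)t+Ct^2.$$

By convexity along $e_2$,

$$v_{-1}(y_0)\geqslant2v_{-1}(y_1)-v_{-1}(y_2)\geqslant1+t-Ct^2.$$

Hence $f(y_0)\leqslant-t/2$ for all $t\leqslant c$. We take $t=2\eta$ and $\eta_0=\min\{\sigma,c/2\}$. □

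It remains to show that the scaling (2.7) makes the two sets thick. The difficulty is that nothing is known about the location of the low points. The next lemma turns a single low point into a ball of them.

**Lemma 3.4.** Let $K\geqslant2$ and $1\leqslant m\leqslant K$. Suppose that $p\in\Omega$, $f(p)=0$, $\|p\|\leqslant K$, $\|H(p)\|\leqslant K$, and that $\{f\geqslant1\}$ is $(1/K)$-thick. Suppose also that a unit vector $e$ satisfies

$$f(e)\leqslant-m,\qquad\|H(p)e\|\geqslant1/K.$$

Then $\{f\leqslant1-m\}$ is $\theta$-thick for some $\theta=\theta(K)$. The statement also holds with $-f$ in place of $f$.

*Proof.* We use only (1.6) and lemma 3.1, which are symmetric in $f$ and $-f$. Write $g=g(p)$ and $H=H(p)$, so that $\|g\|\leqslant K^2$.

We shall find a ball $Y\subset\mathcal B(0,C)$ of radius at least $c$, a number $s$ with $|s|\leqslant C$, and a level $\nu\in[0,1]$, such that

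$$f(y)\geqslant\nu+c,\qquad f(y+se)\leqslant\nu\qquad\text{for all }y\in Y.\tag{3.3}$$

This suffices. The function $t\mapsto v_{-m}(y+tse)$ is convex, and by (3.3) it increases by at least a constant $c_1\in(0,1)$ between $t=0$ and $t=1$. So it is at least $1$ at $t=1/c_1$. Thus $f\leqslant1-m$ on the ball $Y+(s/c_1)e$, whose centre has norm at most $C$.

Let $S$ be a large constant, fixed in the first case below.

*Case 1: $|g^{\mathrm T}e|\leqslant1/S$.* By (2.2), $H[e]\leqslant2/S^2$. By (T) with $a=He$, there is a ball $Y\subset\{f\geqslant1\}$ on which $\|y\|\leqslant2$ and $y^{\mathrm T}He\geqslant1/(2K^2)$. For $y\in Y$,

$$H[y-Se]+4\big(g^{\mathrm T}(y-Se)\big)^2\leqslant4K-\frac S{K^2}+2+4(2K^2+1)^2.$$

Fix $S=S(K)$ so that the right-hand side is negative. Then (2.1) gives $f(y-Se)<1/2$, and (3.3) holds with $s=-S$ and $\nu=1/2$.

*Case 2: $|g^{\mathrm T}e|>1/S$.* Now $c\leqslant\|g\|\leqslant C$. Apply (T) with $a=g$, then rescale and shrink the ball. We obtain a ball $Z\subset\{f\geqslant1\}$ of radius at least $c$, on which $\|w\|\leqslant C$ and $4\leqslant g^{\mathrm T}w\leqslant5$. For a small constant $\tau\leqslant1/28$, let

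$$Y=p+\tau Z,\qquad s=-3\tau/(g^{\mathrm T}e).$$

For $w\in Z$, convexity along $w$ gives $u_1(p+\tau w)\geqslant1+4\tau$. Hence $f\geqslant7\tau/2$ on $Y$.

The vector $d=\tau w+se$ satisfies $\|d\|\leqslant C\tau$ and $b:=g^{\mathrm T}d\in[\tau,2\tau]$. By (1.6),

$$H[p+d]+\frac{2b^2}{3\tau}=H[d]-2b+\frac{2b^2}{3\tau}\leqslant C\tau^2-\frac23\tau.$$

Fix $\tau$ so that this is negative. Then (2.1) gives $f(p+d)<3\tau$, and (3.3) holds with $\nu=3\tau$. □

We need one published result, the lemma of Yuan [17]: *if $P$ and $Q$ are symmetric matrices with $\max\{P[y],Q[y]\}\geqslant0$ for all $y$, then some convex combination of $P$ and $Q$ is positive semidefinite.* If the maximum is positive for all $y\ne0$, we may first subtract a small multiple of $I$ from both matrices. Some convex combination is then positive definite.

**Lemma 3.5.** Let $f(x)=0$, $\delta=1$ and $f(z)\geqslant8$. Then the quantities in (2.5)–(2.8) are well defined. If also $f^*\leqslant-2$, then $\{f\geqslant7\}$ and $\{f\leqslant-1\}$ are $\theta$-thick in coordinates in which $M=I$, where $\theta$ is an absolute constant.

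*Proof.* We first estimate the derivatives on the plane spanned by $x$ and $z$. Let $\varphi(t)=f(x+tz)$. The convexity of $u_8$ along $z$ gives $t_1<t_2$ and $\varphi'(t_i)>0$ for $i=0,1,2$. In particular $g_0\ne0$. Put

$$d=p_2-p_1=(t_2-t_1)z,\qquad b_i=g_i^{\mathrm T}d=(t_2-t_1)\varphi'(t_i),\quad i=1,2.$$

The derivative of a convex function at the right end of an interval is at least the slope of the chord. Apply this to $u_8(x+tz)$ on $[t_1,t_2]$, and to $v_0(z+sx)$ on $[1/t_2,1/t_1]$. We get

$$b_2\geqslant(a_2-a_1)\frac{8-a_2}{8-a_1}\geqslant\frac12,\qquad b_1\geqslant(a_2-a_1)\frac{a_1}{a_2}\,\frac{t_2}{t_1}\geqslant\frac12.$$

By (3.1), $b_1b_2\leqslant25$. Hence $1/2\leqslant b_i\leqslant50$.

Since $f(d)\geqslant8$, (2.1) gives $H_i[d]\geqslant-b_i^2$. Also $x=p_i-k_id$ with $k_i>0$, and $f(x)\leqslant f(p_i)-1$. So (2.2) and (1.6) give $k_i^2H_i[d]+2k_ib_i\leqslant2k_i^2b_i^2$, whence $H_i[d]\leqslant2b_i^2$. Together with (1.6), these estimates show that

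$$|g_i^{\mathrm T}y|\leqslant C,\qquad|y^{\mathrm T}H_iy'|\leqslant C\qquad\text{for }y,y'\in\{p_1,p_2\},\ i=1,2.\tag{3.4}$$

They also show that, for a small absolute constant $\tau>0$, the points $m_1=p_1+\tau d$ and $m_2=p_2-\tau d$ satisfy

$$Q_1[m_1]\leqslant-2\tau b_1+C\tau^2\leqslant-c,\qquad Q_2[m_2]\geqslant2\tau b_2-C\tau^2\geqslant c.\tag{3.5}$$

We now show that $\gamma$ exists. Every $y\ne0$ with $Q_1[y]\leqslant0$ is a limit of points $y+tm_1$ at which $Q_1$ is negative. By (2.1) and continuity, it satisfies $f(y)\leqslant3$. Similarly $Q_2[y]\geqslant0$ implies $f(y)\geqslant4$. Thus $\max\{Q_1[y],-Q_2[y]\}>0$ for all $y\ne0$, and some convex combination of $Q_1$ and $-Q_2$ is positive definite. Both weights are positive by (3.5). Evaluating $Q_1-\gamma Q_2$ at $m_1$ and $m_2$ shows that every admissible $\gamma$ satisfies $c\leqslant\gamma\leqslant C$.

Next we estimate the data in the new scaling. Put $P=Q_1-\gamma Q_2$, so that

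$$H_1=P+\gamma H_2-2g_1g_1^{\mathrm T}-2\gamma g_2g_2^{\mathrm T},\qquad0\prec P\preceq W\preceq M,\qquad g_ig_i^{\mathrm T}\preceq W.\tag{3.6}$$

By (3.4), $W[p_i]\leqslant C$. Moreover,

$$H_1p_1=-g_1,\qquad H_1p_2=Pp_2-\gamma g_2-2b_1g_1,$$

so $W^{-1}[H_1p_i]\leqslant C$ for $i=1,2$. The Cauchy–Schwarz inequality in the basis (2.7) gives, for every $y$,

$$M[y]-W[y]\leqslant\min\Big\{\sqrt{W[y]\,W^{-1}[H_1y]},\ \sqrt{M[y]\,M^{-1}[H_1y]}\Big\}.\tag{3.7}$$

Therefore $M[p_i]\leqslant C$. From now on we use coordinates in which $M=I$. By (2.7) we have $\|H_1\|\leqslant1$, and with (3.6) we obtain

$$\|p_i\|\leqslant C,\qquad\|g_i\|\leqslant1,\qquad\|H_i\|\leqslant C,\qquad i=1,2.\tag{3.8}$$

For a unit vector $y$ we have $(g_i^{\mathrm T}y)^2\leqslant|g_i^{\mathrm T}y|=|p_i^{\mathrm T}H_iy|\leqslant C\|H_iy\|$. So (3.7) and (2.6) give

$$1\leqslant W[y]+\|H_1y\|\leqslant C\big(\|H_1y\|+\|H_2y\|\big).\tag{3.9}$$

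Finally we produce the thick sets. By (3.5) and (3.8), $Q_1$ is negative on a ball of radius $c$ about $m_1$. Thus $\{f\leqslant3\}$ is $c$-thick.

Apply lemma 3.4 to $a_2-f$, with $p=p_2$, $e=d/\|d\|$ and $m=8-a_2$. Its hypotheses hold because $\{f\leqslant3\}\subset\{a_2-f\geqslant1\}$ and

$$\|H_2e\|\geqslant\frac{|p_2^{\mathrm T}H_2d|}{\|p_2\|\,\|d\|}=\frac{b_2}{\|p_2\|\,\|d\|}\geqslant c.$$

We conclude that $\{f\geqslant7\}$ is $c$-thick.

Now let $e$ be a unit vector with $f(e)=f^*\leqslant-2$. By (3.9), $\|H_ie\|\geqslant c$ for $i=1$ or $i=2$. For this $i$, apply lemma 3.4 to $f-a_i$, with $p=p_i$ and $m=a_i+2$. The set $\{f-a_i\geqslant1\}$ contains $\{f\geqslant7\}$, so it is thick. We conclude that $\{f\leqslant-1\}$ is $c$-thick. □

**Theorem 3.6.** There is an absolute constant $\eta_0\in(0,1)$ with the following property. Under assumption 1.1, if $0<\eta\leqslant\eta_0$, then every iteration of algorithm 2.1 with $f(x_k)-f^*\geqslant2\delta_k$ is successful.

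*Proof.* Replace $f$ by $(f-f(x_k))/\delta_k$ and $\delta_k$ by $1$, and use coordinates in which $M=I$. Neither change affects the trial points. Since $0<f(p_0)\leqslant\eta/2$, lemma 3.5 shows that $\{f\geqslant f(p_0)+1\}$ and $\{f\leqslant f(p_0)-1\}$ are $\theta$-thick, with $\theta$ absolute. Lemma 3.3, applied to $f-f(p_0)$, gives $f(y_k)\leqslant f(p_0)-\eta\leqslant-\eta/2$. □

So an unsuccessful iteration certifies the global lower bound $f^*>f(x_k)-2\delta_k$.

**Theorem 3.7.** Let assumption 1.1 hold, and let $0<\eta\leqslant\eta_0$. Put $D=f(z)-f(x_1)>0$ and $\Gamma=f(z)-f^*$, and let $0<\varepsilon\leqslant\Gamma/2$. Then algorithm 2.1 stops after at most

$$\frac{17}\eta\ln\frac{\Gamma^2}{D\varepsilon}$$

iterations, and the point it returns satisfies $f(x)-f^*<\varepsilon$.

*Proof.* The accuracy of the returned point follows from theorem 3.6.

Before the first unsuccessful iteration, each iteration multiplies $f(z)-f(x_k)$ by at least $1+\eta/16$. This quantity starts at $D$ and never exceeds $\Gamma$. So there are at most $(17/\eta)\ln(\Gamma/D)$ such iterations.

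At the first unsuccessful iteration, $\delta_k\leqslant\Gamma/8$. The stopping rule therefore allows at most $\log_2(\Gamma/\varepsilon)$ unsuccessful iterations. After an unsuccessful iteration with parameter $\delta$, the optimality gap is less than $2\delta$. Until the next one, each iteration reduces $f$ by at least $\eta\delta/4$, so there are fewer than $8/\eta$ iterations in between. This phase thus has at most $(9/\eta)\log_2(\Gamma/\varepsilon)\leqslant(17/\eta)\ln(\Gamma/\varepsilon)$ iterations. □

*Remarks.*

(1) Each iteration evaluates three gradients and three Hessians. Suppose that $f$ has Lipschitz constant $\Lambda$ on the unit sphere, and normalize $x_k$ and $z$ to unit vectors with $x_k^{\mathrm T}z\geqslant0$. Since $\delta_k\geqslant\min\{D/8,\varepsilon/4\}$, each bisection needs $O\big(\log(2+\Lambda/(\eta\min\{D,\varepsilon\}))\big)$ function values. So the total number of evaluations is also independent of $n$.

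(2) No smoothness beyond $C^2$ has been used, and neither starting point has to be near a minimizer.

## 4. Examples, level sets and a lower bound

We begin with two families of functions that satisfy assumption 1.1.

*Rayleigh functionals* (see [16]). Let

$$T(\lambda)=A-\lambda B-\sum_j\frac{C_j}{\sigma_j-\lambda},$$

where the matrices are symmetric, $B\succ0$ and $C_j\succeq0$. Suppose that, for every $x\ne0$, the equation $T(\lambda)[x]=0$ has a root in a fixed open interval free of poles. This root is unique, and we call it $f(x)$. For $\lambda=f(x)$ and $\mu=f(y)$, put

$$a=-T'(\lambda)[x],\quad b=-T'(\mu)[y],\quad P=x^{\mathrm T}T(\lambda)y,\quad Q=x^{\mathrm T}T(\mu)y.$$

Since $g(x)=2T(\lambda)x/a$, the left-hand side of (1.4) equals $-4PQ/(ab)$, which is at most $(P-Q)^2/(ab)$. Also

$$P-Q=(\mu-\lambda)\,x^{\mathrm T}\Big(B+\sum_j\frac{C_j}{(\sigma_j-\lambda)(\sigma_j-\mu)}\Big)y,$$

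so the Cauchy–Schwarz inequality gives $(P-Q)^2\leqslant(\mu-\lambda)^2ab$. This proves (1.4). Without the sum, $f$ is the quotient $A[x]/B[x]$, which has critical points of every index when the eigenvalues of the pencil are distinct.

*Convex functions with nonpositive Schwarzian derivative.* Let $F$ be convex and $C^3$ on an open convex set, and suppose that its restriction $\varphi$ to every line satisfies

$$2\varphi'\varphi'''\leqslant3(\varphi'')^2.\tag{4.1}$$

If $\varphi'(0)\varphi'(1)>0$, then (4.1) says that $w=|\varphi'|^{-1/2}$ is convex on $[0,1]$. Hence

$$|\varphi(1)-\varphi(0)|\geqslant\int_0^1\frac{dt}{\big((1-t)w(0)+tw(1)\big)^2}=\frac1{w(0)w(1)},$$

which is (1.3). If a sublevel set $\{F\leqslant\bar F\}$ is compact, the function equal to $F$ on it and to $\bar F$ elsewhere satisfies assumption 1.1. For $F=e^\Phi$, condition (4.1) reads $2\Phi'\Phi'''\leqslant3(\Phi'')^2+(\Phi')^4$. By the arithmetic–geometric mean inequality, this holds for every self-concordant $\Phi$, that is, whenever $|\Phi'''|\leqslant2(\Phi'')^{3/2}$ on lines.

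The next theorem shows that these two families display all the possible shapes of level sets. Its last assertion is related to Buekenhout's characterization of quadrics [1]. We call a set *projectively convex* if it misses a hyperplane $\Pi$ through the origin and meets the translates of $\Pi$ in convex sets.

**Theorem 4.1.** Let assumption 1.1 hold with $n\geqslant2$. Put $\alpha=\max_\Pi\min_\Pi f$ and $\beta=\min_\Pi\max_\Pi f$, where $\Pi$ ranges over hyperplanes through the origin. Then $\alpha\leqslant\beta$. The set $\{f<\lambda\}$ is projectively convex for $\lambda\leqslant\alpha$, and $\{f>\lambda\}$ is projectively convex for $\lambda\geqslant\beta$. For $\alpha<\lambda<\beta$, some quadratic form has the same sign as $f-\lambda$ everywhere.

*Proof.* Any two hyperplanes share a nonzero point, so $\alpha\leqslant\beta$. The convexity assertions follow from lemma 3.1, applied to directions in an optimal hyperplane.

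Let $\alpha<\lambda<\beta$. If $f(x)<\lambda<f(z)$ and $q=x+tz$ has $f(q)=\lambda$ with $t>0$, then lemma 3.1 gives $g(q)^{\mathrm T}z>0$. So the level set contains points with nonzero gradient. We claim that at every such point $q$,

$$\operatorname{sign}\big(f(y)-\lambda\big)=\operatorname{sign}H(q)[y]\qquad\text{whenever }g(q)^{\mathrm T}y=0.\tag{4.2}$$

By (1.6), the forms in (2.1) and (2.2) take both signs. As in lemma 3.5, the two implications therefore remain true with all inequalities weak. Letting $r\to0$, we see that $H(q)[y]\leqslant0$ implies $f(y)\leqslant\lambda$, and $H(q)[y]\geqslant0$ implies $f(y)\geqslant\lambda$. If $H(q)[y]\ne0$ and $f(y)=\lambda$, then $u_\lambda$ or $v_\lambda$ would be infinite at $q$ and finite on both sides of it along $y$. This contradicts lemma 3.1 and proves (4.2).

Fix one such point $p$. Put $g=g(p)$ and $\Pi=g^\perp$, and let $K$ be the restriction of $H(p)$ to $\Pi\cap p^\perp$. Since $f-\lambda$ takes both signs on $\Pi$, (4.2) and (1.6) show that $K$ is indefinite.

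Let $Y=\{y\mid g^{\mathrm T}y=1,\ p^{\mathrm T}y=0\}$. For $y\in Y$, the function $f(y+tp)-\lambda$ has the sign of $t$ when $|t|$ is large. By the observation preceding (4.2), its zeros are simple. By lemma 3.1 there is just one, say $t=\tau(y)$. The function $\tau$ is $C^2$.

Take $v\in\Pi\cap p^\perp$ with $v\neq0$ and $K[v]=0$, and put $q=y+\tau(y)p$. Since $g(q)^{\mathrm T}p\ne0$, some $w=v+sp$ satisfies $g(q)^{\mathrm T}w=0$. By (4.2) at $p$, we have $f(w)=\lambda$. By (4.2) at $q$, we then have $H(q)[w]=0$, and so $f(q+tw)=\lambda$ for all $t$. Thus $\tau$ is affine along $v$.

A quadratic form that vanishes on the null cone of an indefinite form is a multiple of it. Hence $\nabla^2\tau(y)=m(y)K$. In the sense of distributions, $(\partial_im)K_{jk}=(\partial_jm)K_{ik}$. As $K$ has rank at least two, $m$ is constant, so $\tau$ is a polynomial of degree at most two.

Homogenizing $t-\tau(y)$ gives an indefinite quadratic form $Q$ that has the sign of $f-\lambda$ outside $\Pi$. Let $y\in\Pi$. If $f(y)>\lambda$, then $Q\geqslant0$ near $y$, and so $Q[y]>0$, because an indefinite form has no local minimum. Conversely, let $Q[y]>0$, and choose $e\notin\Pi$ with $f(e)<\lambda$. Then $v_\lambda$ is finite on both sides of $y$ along $e$, so $f(y)>\lambda$ by lemma 3.1. Negative signs are treated in the same way. □

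We now show that the order of (1.5) is correct. In the following theorem an evaluation returns either a function value or, at a point of $\Omega$, all derivatives of every order. We call the second kind a derivative evaluation. The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [11].

**Theorem 4.2.** There is an absolute constant $c>0$ with the following property. Let $D,\varepsilon\in(0,1/2]$. Suppose that a deterministic method makes at most $n-3$ evaluations, of which at most $N$ are derivative evaluations. Suppose that it returns a point with $f\leqslant\varepsilon$ whenever $f$ satisfies assumption 1.1, $f$ is $C^\infty$ on $\Omega$, $f^*=0$, $f(z)=1$ and $f(x_1)=1-D$. Then

$$N\geqslant c\ln\frac1{8D\varepsilon}.$$

*Proof.* We work in $\mathbb R^n$. Let $\chi(x)$ be a fixed smooth function of $\|x\|^2$ that equals $1$ for $\|x\|\leqslant1$ and $0$ for $\|x\|\geqslant2$. For a unit vector $v$, put $G_v(x)=\|x-a\chi(x)v\|^2$. Along lines of unit speed, the first three derivatives of $G_v-\|x\|^2$ are $O(a)$, uniformly in $n$. So for a small absolute constant $a\in(0,1/2)$, the function $G_v$ satisfies (4.1) and $\nabla^2G_v\succeq I$.

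Let $\rho=a/4$, $c_0=0$ and $F_0=\|x\|^2$. Given a unit vector $v_j$, obtain $F_{j+1}$ from $F_j$ by replacing $\|x-c_j\|^2$ with

$$\rho^{2j}G_{v_j}\big((x-c_j)/\rho^j\big)$$

on $\mathcal B(c_j,2\rho^j)$. Put $c_{j+1}=c_j+a\rho^jv_j$. Then $F_{j+1}=\|x-c_{j+1}\|^2$ on $\mathcal B(c_j,\rho^j)$, which contains $\mathcal B(c_{j+1},2\rho^{j+1})$. So the construction can continue. Each $F_j$ is smooth, satisfies (4.1) and $\nabla^2F_j\succeq I$, and has minimum value $0$ at $c_j$.

The objective will be $f=F_j/(F_j+b)$ for some $j$, where $b=a^2D/(1-D)$, with the value $1$ at infinity. It satisfies assumption 1.1, because (1.3) is invariant under fractional linear transformations of the values. We take $z$ at infinity, and let $x_1$ be the origin of $\mathbb R^n$. Evaluations at infinity give no information.

The oracle works in stages. In stage $j$, the vectors $v_0,\dots,v_{j-1}$ have been fixed. A request for a value at $x$ is answered from $F_{j+1}$, on the promise that $v_j\perp x-c_j$. The answer does not depend on which such $v_j$ is chosen.

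The stage ends when the method requests derivatives or returns its answer. The oracle then chooses $v_j$ orthogonal to $x-c_j$ for every finite point $x$ named so far, including $x_1$ and the latest one. This is possible because there are fewer than $n$ of them. It answers the request from $F_{j+1}$. All these points are at distance at least $a\rho^j=4\rho^{j+1}$ from $c_{j+1}$, so later stages do not change the function near them.

The answer is returned in a stage $j\leqslant N$, and all replies are consistent with $F_{j+1}$. We have $F_{j+1}(x_1)=a^2$, so $f(x_1)=1-D$. At the returned point, $F_{j+1}\geqslant a^2\rho^{2N}/2$. On the other hand, $f\leqslant\varepsilon$ requires $F_{j+1}\leqslant b\varepsilon/(1-\varepsilon)\leqslant4a^2D\varepsilon$. Hence $\rho^{2N}\leqslant8D\varepsilon$. □

## 5. Discussion

Davidon's inequality is usually treated as a technical condition for updating the vector $h$ in (1.2). We have shown that, when it holds at all pairs of points in the sense of assumption 1.1, it allows a nonconvex function to be minimized globally in a number of iterations that depends only on four function values. The collinear scaling that achieves this is computed from two Hessians.

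The result has several limits. The constant $\eta_0$ given by our proof is extremely small, mainly because of lemma 3.2, so we make no claim of practical efficiency. The algorithm uses exact Hessians and exact linear algebra. Continuity at infinity is used in the proofs, and we do not treat every function on $\mathbb R^n$ that satisfies (1.3). In particular we do not cover Karmarkar's potential function, whose connection with collinear scalings was studied by Lagarias [10]. Finally, when the matrices of an eigenvalue problem are given explicitly, standard methods already solve it. The content of theorem 3.7 is that no such representation is needed.

The global guarantee cannot be extended to the general nonlinear constraints of [15]. With $\chi$ as above and a small absolute constant $a$, the convex functions $\|x\|^2-a\chi(8(x-v))$, where $\|v\|=1$, satisfy (4.1). For exponentially many choices of $v$, the perturbations have disjoint supports. Hence a deterministic method needs a number of evaluations exponential in $n$ to minimize these functions to accuracy $a/2$ subject to the single constraint $\|x\|^2=1$.

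Two questions remain open. One is whether a moderate value of $\eta_0$ can be proved, perhaps by using the quadrics of theorem 4.1 in place of lemma 3.2. The other is whether $M$ can be maintained by conic quasi-Newton updates from values and gradients alone.
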